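# The Cost of the Lyusternik–Graves Property for Proximal and Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the perturbed equation $y=T(x)$, where $T$ is the gradient of a smooth strongly convex function with condition number $Q\ge100$. A method may use gradient evaluations, and proximal steps whose parameters are at least the Lipschitz constant of $T$. It must reach a fixed accuracy, and its output must inherit the Lipschitz constant of $T^{-1}$, up to a fixed factor, for all changes of $y$ of size at least $\delta$. We prove that, for small $\delta$ and in sufficiently high dimension, the number of steps needed is of exact order $\min\{Q,\sqrt Q\log(1/\delta)\}$, even for randomized methods. As a consequence, the logarithmic factor in uniformly stable accelerated risk minimization cannot be removed by deterministic algorithms that access the data through a first-order oracle. This answers a question of Attia and Koren in that model.

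**Key words:** Proximal point algorithm, strong regularity, acceleration, algorithmic stability, oracle complexity.

**AMS Subject Classification:** 49J53, 90C25, 90C31, 90C60.

## 1 Introduction

The proximal point method of Martinet [12] and Rockafellar [15] solves the perturbed inclusion $y\in T(x)$ through the iteration

$$y\in\lambda_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\dots\tag{1.1}$$

Aragón Artacho and Gaydu [3] proved a Lyusternik–Graves theorem for this method: when the parameters $\lambda_n$ are small enough, metric or strong regularity of $T$ passes to the whole sequence of iterates. Theorems of this kind for Newton's method appear in [2, 9]. They say that the computed points, and not only the exact solutions, depend in a Lipschitz way on the data.

It is natural to ask which other methods have this property, and whether it must be paid for in speed. The question is already meaningful when $T$ is the gradient of a convex function, $T^{-1}$ is $\kappa$-Lipschitz and $T$ is $\lambda$-Lipschitz. Put $Q:=\kappa\lambda$, and allow only parameters $\lambda_n\ge\lambda$, so that the subproblems in (1.1) are well conditioned. The proximal iterates are then $\kappa$-Lipschitz in $y$, and they halve the error in $O(Q)$ steps. The accelerated methods of Nesterov [14] and Güler [10] need only $O(\sqrt Q)$ steps.

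Write $\hat x(y)$ for the point computed by a method. We consider the estimate

$$\|\hat x(y)-\hat x(y')\|\le\Lambda\kappa\max\{\|y-y'\|,\delta\}\quad\text{whenever }\|y\|,\|y'\|\le1.\tag{1.2}$$

For $\delta=0$ this is a Lyusternik–Graves estimate on a fixed neighborhood, required of the last iterate only. For $\delta>0$ it concerns only perturbations of size at least $\delta$. There are two obvious ways to obtain (1.2) together with a fixed accuracy. One can run (1.1) for $O(Q)$ steps, or one can solve the equation to accuracy $\kappa\delta/2$ with an accelerated method, in $O(\sqrt Q\log(1/\delta))$ steps.

The same question has been studied in learning theory. Chen, Jin and Yu [8] and Ahn et al. [1] bounded from below the sensitivity of methods of a given accuracy. Attia and Koren [5] showed that the sensitivity of Nesterov's method can grow exponentially with the number of steps. In [6] they obtained optimal stability at the accelerated rate, up to logarithmic factors, by solving regularized problems to high accuracy, and they asked whether these factors can be removed. Zhang, Yang, Karbasi and He [17] used the same device, again with logarithmic losses, for reproducibility. These works leave open whether a stable method needs more steps, in order of magnitude, than an unstable one.

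In the present paper we show that it does, and that the better of the two obvious methods is optimal. Let $Q\ge100$, $\Lambda\ge2$ and $0\le\delta\le\Lambda^{-200}$. In sufficiently high dimension, the least number of steps with which a method can reach the accuracy $\kappa/4$ and satisfy (1.2) is

$$\min\{Q,\ \sqrt Q\log(1/\delta)\},$$

up to factors depending only on $\Lambda$. The method may be adaptive and randomized, and no continuity or linear span condition is imposed on its rules. For randomized methods, (1.2) is required only in the Wasserstein distance.

The proof places one obstacle to stability at each of about $\log(1/\delta)$ scales. Unless a method takes about $Q$ steps, removing an obstacle costs about $\sqrt Q$ steps. The main difficulty is to prevent the method from working on all scales at once. We do this by making progress at one scale restart the problems at the much finer scales.

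Several ingredients are borrowed. Maxima of affine functions with increasing offsets go back to Nemirovski and Yudin [13], and their smoothed versions to [11]. Random isometries are used as in [16]. Instability caused by orthogonal subgradients appears in [1, 7], and randomly shifted dyadic grids are familiar from [4].

Section 2 fixes the model and recalls some standard facts. Section 3 contains the construction, the main result (Theorem 3.5) and its consequence for uniform stability (Corollary 3.6).

## 2 Background material

Throughout, $X$ is a Euclidean space, $\mathbb B$ is its closed unit ball, and $\iota_{\mathbb B}$ is the function equal to $0$ on $\mathbb B$ and to $+\infty$ elsewhere. The distance from $x$ to a set $C$ is $d(x,C)$, and $t_+:=\max\{t,0\}$.

We denote by $\mathcal T(\kappa,\lambda)$ the class of $\lambda$-Lipschitz mappings $T=\nabla f:X\to X$ such that $T(0)=0$ and $f-\|\cdot\|^2/(2\kappa)$ is convex. The inverse of such a mapping is single-valued and $\kappa$-Lipschitz. Thus $T$ is strongly regular around every point of its graph, with modulus at most $\kappa$.

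**Definition 2.1.** *A* call *consists of choosing $z\in X$ and $t\in[0,1/\lambda]$, and receiving the solution $x$ of $x+tT(x)=z$ together with $T(x)$ and $f(x)$. A* method with $N$ calls *is given $y\in\mathbb B$, makes $N$ calls, and returns a point $\hat x(T,y)$. Each call and the output are Borel functions of $y$, the previous answers and a random seed.*

A call with $t=0$ is a first-order evaluation. A call with $t=1/\lambda_n$ and $z=x_n+ty$ is the step (1.1).

**Definition 2.2.** *A method is* accurate *if, for all $T\in\mathcal T(\kappa,\lambda)$ and $y\in\mathbb B$, one has $\|\hat x(T,y)-T^{-1}(y)\|\le\kappa/4$ with probability at least $3/4$. It is* $(\Lambda,\delta)$-stable *if, for all $T\in\mathcal T(\kappa,\lambda)$ and $y,y'\in\mathbb B$,*

$$\inf\mathbb E\,\|\hat x(T,y)-\hat x(T,y')\|\le\Lambda\kappa\max\{\|y-y'\|,\delta\},$$

*where the infimum is over all couplings of the two outputs.*

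Replacing $T$ by $T(\kappa\,\cdot)$, we may always assume that $\kappa=1$ and $\lambda=Q$.

Our examples come from Moreau envelopes. Let $Q\ge2$, and let $\Phi:X\to[0,+\infty]$ be convex and lower semicontinuous with $\Phi(0)=0$. Set

$$f_\Phi(x):=\tfrac12\|x\|^2+\min_w\Big\{\Phi(w)+\tfrac{Q-1}2\|x-w\|^2\Big\},\qquad T_\Phi:=\nabla f_\Phi.$$

Then $T_\Phi\in\mathcal T(1,Q)$. With a call $(z,t)$ we associate the unique point $w$ such that

$$\frac z{1+t}=w+cv\ \text{ for some }v\in\partial\Phi(w),\qquad\text{where } c:=\frac1{Q-1}+\frac t{1+t}\le\frac3Q.\tag{2.1}$$

The answer is $x=w+v/(Q-1)$, with $T_\Phi(x)=x+v$, and the minimum in $f_\Phi(x)$ is attained at $w$. Hence the whole answer is determined by $z$, $t$, $w$ and $\Phi(w)$.

Let $Z$ be a Euclidean space with $\dim Z<\dim X$, let $V\subset Z$ be a subspace, and let $U:Z\to X$ be a uniformly distributed linear isometry. Given $U|_V$, the restriction of $U$ to $V^\perp$ is a uniform isometry into $(UV)^\perp$. If $z\in X$ depends only on $U|_V$ and on independent randomness, Markov's inequality therefore gives

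$$\mathbb P\big(d(U^*z,V)>\varepsilon\|z\|\big)\le\frac{\dim Z}{\varepsilon^2(\dim X-\dim Z)}.\tag{2.2}$$

For the upper bound we use the following result, see [14, Theorem 2.2.2].

**Theorem 2.3** (Nesterov). *Let $f$ be convex, with $\lambda$-Lipschitz gradient and a minimizer $x^*$. After $k$ gradient evaluations, the accelerated gradient method started at $x_0$ produces a point $x_k$ with $f(x_k)-f(x^*)\le4\lambda\|x_0-x^*\|^2/(k+2)^2$.*

## 3 The cost of Lipschitzian behavior

Fix $Q\ge100$, an integer $M\ge1$ and $\eta\in(0,10^{-7}]$. Put

$$J:=\lceil\sqrt Q\rceil,\qquad\rho:=\frac{\eta^3}{1000},\qquad\zeta:=\frac1{300M},\qquad L_r:=\frac{4^r}\eta,$$

$$d_1:=\frac18,\qquad d_j:=\frac1{16\sqrt{Jj}}\quad(2\le j\le J),\qquad o_j:=\frac14+\sum_{j'<j}d_{j'}.$$

The numbers $d_j$ decrease, and their sum is at most $1/4$. Let

$$\sigma(t):=\frac{e^t}{1+e^t},\qquad\psi(t):=t+\frac\eta2\log\frac{1+e^t}2.$$

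Then $\psi'=1+\eta\sigma/2$ and $|\sigma''|\le\sigma'\le1/4$, while $\sigma'\ge1/8$ on $[-1,0]$. Let $\chi(t)$ be equal to $t^2/2$ on $[0,1]$, to $1-(2-t)^2/2$ on $[1,2]$, and to $1$ for $t\ge2$.

Choose a power of two $R\ge L_M$, and let $\Theta:=\{0,1/R,\dots,1-1/R\}$. For $1\le b\le M$ we use the following terminology.

- A *node* of level $b$ is an element $\omega=(\tau_1,\dots,\tau_{b-1})$ of $\Omega_b:=\Theta^{b-1}$. If $b<M$, its children are the nodes $\omega\tau$ with $\tau\in\Theta$. The only node of level $1$ is the root. We put $\pi_b:=1/|\Omega_b|$.
- A *cell* of level $b$ is a product $v=v_1\times\dots\times v_{b-1}$, where $v_a\subset[0,2)$ is a half-open dyadic interval of length $2^{a-b}$. There is one cell of level $1$.
- A *cut* of level $b$ is a triple $i=(\omega,v,j)$, where $\omega$ and $v$ have level $b$ and $1\le j\le J$. We call $j$ its *index*.

Let $I_b$ be the set of cuts of level $b$, and let $I:=\bigcup_bI_b$. For $\omega\in\Omega_b$, $p\in\mathbb R^{b-1}$ and $\ell\in\mathbb R^I$, define

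$$P_{\omega,v}(p):=\sum_{a<b}\chi\big(L_{b-a}\,d(p_a+\tau_a,v_a)\big),$$

$$u_\omega(p,\ell):=\max\Big\{-1,\ \max_{a<b}\big[-\chi\big(L_{b-a}\,d(p_a+\tau_a,2^{a-b}\mathbb Z)\big)\big],\ \max_{v,j}\big[\ell_{\omega,v,j}-P_{\omega,v}(p)\big]\Big\}.\tag{3.1}$$

As a function of $p_a$, each term $\chi(\cdots)$ is differentiable, and its derivative is bounded by $L_{b-a}$ and is $L_{b-a}^2$-Lipschitz. By downward induction on the level, set

$$H_\omega(p,t,\ell):=\psi(t)+\frac\rho R\sum_{\tau\in\Theta}G_{\omega\tau}\big((p,\sigma(t)),\ell\big),\qquad G_\omega(p,\ell):=H_\omega\big(p,u_\omega(p,\ell),\ell\big),$$

where the sum is omitted at level $M$. Finally, let $\Psi:=\rho\,G_{\rm root}$, a function of $\ell$ alone.

Each $\ell$ determines a *position* $p_\omega$ and a *height* $t_\omega$ for every node. The position of the root is empty, and

$$t_\omega:=u_\omega(p_\omega,\ell),\qquad p_{\omega\tau}:=(p_\omega,\sigma(t_\omega)).$$

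A cut $(\omega,v,j)$ is *active* if $\ell_{\omega,v,j}-P_{\omega,v}(p_\omega)=t_\omega$. For every $b$,

$$\Psi(\ell)=\sum_{a<b}\rho^a\pi_a\sum_{\omega\in\Omega_a}\psi(t_\omega)+\rho^b\pi_b\sum_{\omega\in\Omega_b}H_\omega(p_\omega,t_\omega,\ell).\tag{3.2}$$

The coordinates $\ell_i$ with $i\in I_b$ enter (3.2) only through the heights of level $b$.

**Lemma 3.1.** *The function $\Psi$ is convex, and all difference quotients of $H_\omega(p,\cdot,\ell)$ lie in $[1-\eta,1+\eta]$. If $m\in\partial\Psi(\ell)$ and $i\in I_b$, then $|m_i|\le2\rho^b\pi_b$, and $m_i=0$ unless $i$ is active.*

*Proof.* We show by downward induction that, for $\omega\in\Omega_b$:

(a) $G_\omega$ is $3L_{b-a}$-Lipschitz in $p_a$ for each $a<b$;

(b) for each $(p,\ell)$ there is a linear form $\mathcal L$ such that, for all $(p',\ell')$,

$$G_\omega(p',\ell')\ge G_\omega(p,\ell)+\mathcal L(p'-p,\ell'-\ell)-2q,\qquad q:=\sum_{a<b}L_{b-a}^2(p_a'-p_a)^2.$$

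Let $\bar G$ be the average of the functions $G_{\omega\tau}$, with $\bar G=0$ if $b=M$. It satisfies (a) and (b) for the level $b+1$. Hence $H_\omega-\psi$ is Lipschitz in $t$ with constant $3\rho L_1/4\le\eta/2$, which proves the assertion on difference quotients. It follows that $G_\omega$ is Lipschitz in $p_a$ with constant $(1+\eta+12\rho)L_{b-a}$, and (a) holds.

To prove (b), put $t:=u_\omega(p,\ell)$ and apply (b) to $\bar G$ at $((p,\sigma(t)),\ell)$. By (a), the coefficient $\mu$ of $p_b$ in the resulting linear form satisfies $|\mu|\le3L_1$. We obtain a linear form $\mathcal L_1$ such that

$$H_\omega(p',t',\ell')\ge H_\omega(p,t,\ell)+\mathcal L_1(p'-p,\ell'-\ell)+\tilde\psi(t')-\tilde\psi(t)-32\rho q,$$

where

$$\tilde\psi(t'):=\psi(t')+\rho\mu\sigma(t')-2\rho L_1^2(\sigma(t')-\sigma(t))^2.$$

We have $\tilde\psi''\ge(\eta/2-3\rho L_1-8\rho L_1^2)\sigma'\ge0$ and $0<\tilde\psi'(t)<2$. Thus $\tilde\psi(t')-\tilde\psi(t)\ge\tilde\psi'(t)(t'-t)$.

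A term attaining the maximum in (3.1) at $(p,\ell)$ provides a linear form $\mathcal L_2$ with

$$u_\omega(p',\ell')\ge t+\mathcal L_2(p'-p,\ell'-\ell)-q/2.$$

Taking $t'=u_\omega(p',\ell')$ proves (b), because $32\rho+1\le2$.

At the root, (b) says that $\Psi$ has a supporting affine function at every point, so $\Psi$ is convex. By (3.2), it is $2\rho^b\pi_b$-Lipschitz in $\ell_i$ for $i\in I_b$, and it is locally constant in $\ell_i$ when $i$ is not active. $\square$

Let $Z$ be a Euclidean space with an orthonormal basis consisting of $e_0$, $e_*$, $h_1,\dots,h_M$ and $e_i$ for $i\in I$. We write $\xi_0$, $\xi_*$ and $\xi_i$ for the coordinates of $\xi\in Z$ along $e_0$, $e_*$ and $e_i$. For $i=(\omega,v,j)\in I_b$, define

$$\ell_i(\xi):=\gamma_i\xi_i-\zeta\langle h_b,\xi\rangle-o_j,\qquad\gamma_i:=\Big(\frac{Qd_j}{24\rho^b\pi_b}\Big)^{1/2}.$$

Positions, heights and active cuts at $\xi$ are those of $\ell(\xi)$. Put

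$$s:=e_0+e_*+\sum_{b=1}^M\zeta\rho^bh_b,\qquad F(\xi):=\langle s,\xi\rangle-\frac1{100}+\Psi(\ell(\xi)),\qquad\varphi:=F_+.$$

The function $F$ is convex and Lipschitz; let $L_F$ be a Lipschitz constant. All heights are at least $-1$, and they are nonpositive at $\xi=0$. Therefore

$$F(0)\le-\frac1{100},\qquad F(\xi)\ge\xi_0+\xi_*-\frac1{50}\quad\text{for }\|\xi\|\le1.\tag{3.3}$$

For $S\subset I$, let $V(S)$ be the span of $e_0$, $s$ and the gradients $\nabla\ell_i$ with $i\in S$.

Given $\xi^1,\dots,\xi^N$ in the unit ball of $Z$, let $S_k$ be the set of cuts active at one or more of $\xi^1,\dots,\xi^k$, with $S_0=\emptyset$. We call the sequence *admissible* if, for every $k$,

$$|\gamma_i\xi_i^k|\le d_j/3\quad\text{whenever }i=(\omega,v,j)\notin S_{k-1}.\tag{3.4}$$

We measure the work done at level $b$ by

$$W_b:=\pi_b\sum_{(\omega,v,j)\in S_N\cap I_b}\frac1{d_j}.$$

The next lemma limits the extent to which different levels can be treated in parallel.

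**Lemma 3.2.** *There is an absolute constant $C_0$ such that every admissible sequence satisfies*

$$\sum_{b=1}^MW_b\le C_0N(M+J).$$

*Proof.* If $i=(\omega,v,j)\notin S_{k-1}$, then (3.4) gives

$$|\ell_i(\xi^k)+o_j|\le d_j/3+\zeta,\qquad\text{and so}\qquad-5/8\le\ell_i(\xi^k)<0.\tag{3.5}$$

Say that $i$ is *found at time $k$* if $i\in S_k\setminus S_{k-1}$. We make two observations about such a cut.

First, $p_\omega+\omega\in v$ at $\xi^k$. Otherwise some coordinate $p_a+\tau_a$ lies outside $v_a$, and its distance to $v_a$ is at least its distance to $2^{a-b}\mathbb Z$. Then (3.1) gives $t_\omega\ge-P_{\omega,v}(p_\omega)$, and $i$ is not active by (3.5). It follows that $t_\omega=\ell_i(\xi^k)$.

Second, $j$ is the least index with $(\omega,v,j)\notin S_{k-1}$. Indeed, suppose that $j_1<j_2$ are two such indices. Since $o_{j_2}-o_{j_1}\ge d_{j_1}\ge d_{j_2}$, condition (3.4) gives $\ell_{\omega,v,j_1}(\xi^k)>\ell_{\omega,v,j_2}(\xi^k)$.

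Thus at most one cut of each node is found at each time, and the cuts of each pair $(\omega,v)$ are found in the order of their indices.

Fix a branch of the tree, with nodes $\omega_1,\dots,\omega_M$. It suffices to bound the sum of $1/d_j$ over all cuts in $S_N$ belonging to these nodes, because the average of this sum over all branches is $\sum_bW_b$.

Let $\mathcal P_b$ be the partition of the times $1,\dots,N$ according to the cell of level $b$ that contains $p_{\omega_b}+\omega_b$ at $\xi^k$. Then $\mathcal P_{b+1}$ refines $\mathcal P_b$. Fix an integer $m$ with $J/M^2\le m\le J/2$, and put

$$D_b:=\sum_{E\in\mathcal P_b}\min\{|E|,m\},\qquad r:=10+\big\lceil\tfrac12\log_2(J/m)\big\rceil.$$

The numbers $D_b$ are nondecreasing and lie in $[0,N]$. Let $K_b$ be the number of cells $v$ with $(\omega_b,v,2m)\in S_N$. We claim that

$$D_{b+r}\ge D_b+mK_b\quad\text{if }b+r\le M.\tag{3.6}$$

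Take one of these $K_b$ cells. The $2m$ times at which its first $2m$ cuts are found lie in a single class of $\mathcal P_b$. Consider two of these cuts, with indices $j$ and $j'\ge j+m$. By (3.5), the heights of $\omega_b$ at the two times differ by at least

$$\frac{o_{j'}-o_j}3-2\zeta\ge\frac{m\,d_{2m}}3-\frac1{150M}>2^{-7}\sqrt{m/J}.$$

Both heights lie in $[-1,0]$, so their images under $\sigma$ differ by more than $2^{-r}$. The two times therefore belong to different classes of $\mathcal P_{b+r}$.

Consequently each class of $\mathcal P_{b+r}$ contains at most $m$ of the $2m$ times. Our class contributes $m$ to $D_b$, while its subclasses contribute at least $2m$ to $D_{b+r}$. No other contribution decreases under refinement, and (3.6) follows.

Sum (3.6) over $b$, and use $2mK_b\le N$ for the at most $r$ remaining levels. This gives $\sum_bK_b\le2rN/m$. Hence the cuts with $2m\le j<4m$ contribute at most

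$$\frac{2rN}m\cdot2m\cdot32\sqrt{Jm}=128\,NJ\,r\sqrt{m/J}.$$

Let $m_0:=\lceil J/M^2\rceil$. The sum of these bounds over the values $m=m_0,2m_0,4m_0,\dots$ not exceeding $J/2$ is at most an absolute constant times $NJ$.

It remains to count the cuts with $j<2m_0$. For these, either $j=1$ or $j\le4J/M^2$, so $1/d_j\le8+32J/M$. The branch has at most $NM$ cuts in $S_N$, and their contribution is at most $N(8M+32J)$. $\square$

We now show that a level with little work can be deformed without increasing $\varphi$ at the points visited. For a level $b$, put

$$\beta:=\zeta\rho^b,\qquad\theta:=\frac{\eta^2\beta^2}{\rho^b},\qquad\alpha:=2\cdot10^6\,\eta^2\beta^2,\qquad\Pi(t):=\frac{(|t|-\eta\beta)_+^2}{200}.$$

Both $\theta$ and $\alpha$ lie in $(0,1)$. Let $A'$ be the diagonal operator on $Z$ that sends $h_b$ to $0$, multiplies $e_i$ by $1-\theta$ for $i\in I_b$, and fixes the other basis vectors. Set

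$$A:=(1-\alpha)A',\qquad B:=(\mathrm{Id}-A^2)^{1/2}.$$

**Lemma 3.3.** *If $\xi^1,\dots,\xi^N$ is admissible and $W_b\le\eta^2Q$, then:*

(i) *$F(A\xi^k)-\Pi(\langle h_b,\xi^k\rangle)\le\varphi(\xi^k)-\eta^2\beta^2$ for every $k$;*

(ii) *$\beta|\xi_*|\le5\|B\xi\|$ for every $\xi\in V(S_N)$.*

*Proof.* (i) Write $\xi:=\xi^k$. Call a node $\omega\in\Omega_b$, with position $p$ at $\xi$, *good* if the following two conditions hold:

- $d(p_a+\tau_a,2^{a-b}\mathbb Z)\ge2/L_{b-a}$ for all $a<b$;
- for every cell $v$, some cut $(\omega,v,j)$ lies outside $S_N$.

The coordinate $p_a$ depends only on $\tau_1,\dots,\tau_{a-1}$. Given these, the proportion of shifts $\tau_a$ violating the first condition is at most

$$2^{b-a}\big(4/L_{b-a}+1/R\big)\le5\eta\,2^{a-b}.$$

A node violating the second condition contributes at least $\pi_b\sum_j1/d_j\ge4\pi_bJ^2$ to $W_b$, so the proportion of such nodes is at most $\eta^2$. Altogether, the proportion of nodes that are not good is at most $6\eta$.

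At a good node, all terms of (3.1) that do not involve $\ell$ equal $-1$. Moreover $t_\omega\ge-5/8$, by (3.5) applied to the cell containing $p+\omega$.

Put $\Delta:=\zeta\langle h_b,\xi\rangle$, so that $|\Delta|\le1/300$. Passing from $\xi$ to $A'\xi$ changes only the values $\ell_i$ with $i\in I_b$, and for these

$$\ell_i(A'\xi)=(1-\theta)(\ell_i(\xi)+\Delta)-\theta o_j.$$

The positions of level $b$ are unchanged. Since $P_{\omega,v}\ge0$ and $t_\omega+\Delta\ge-2$,

$$\ell_i(A'\xi)-P_{\omega,v}(p_\omega)\le(1-\theta)(t_\omega+\Delta)\le t_\omega+\Delta+2\theta.$$

The new height is thus at most $t_\omega+\Delta+2\theta$ at good nodes, and at most $t_\omega+|\Delta|+2\theta$ at all nodes of level $b$. By Lemma 3.1, the change in $H_\omega$ is at most $\Delta+\eta|\Delta|+4\theta$ in the first case, and at most $\Delta+3|\Delta|+4\theta$ in the second.

By (3.2), the change in $\Psi$ is at most $\rho^b(\Delta+19\eta|\Delta|+4\theta)$. The change in $\langle s,\cdot\rangle$ is exactly $-\rho^b\Delta$. Hence

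$$F(A'\xi)\le F(\xi)+19\eta\beta|\langle h_b,\xi\rangle|+4\eta^2\beta^2.$$

Convexity and (3.3) give $F(A\xi)\le(1-\alpha)F(A'\xi)-\alpha/100$. Also, $19\eta\beta|t|-\Pi(t)\le18069\,\eta^2\beta^2$ for all $t$. Since $\alpha/100=20000\,\eta^2\beta^2$ and $(1-\alpha)F\le\varphi$, assertion (i) follows.

(ii) The identity

$$\xi_*=\frac{\langle h_b,\xi\rangle}\beta+\sum_{i\in S_N\cap I_b}\frac{\xi_i}{\gamma_i\rho^b}$$

holds for $e_0$, for $s$, and for each $\nabla\ell_i$ with $i\in S_N$. It therefore holds on $V(S_N)$. Furthermore,

$$\|B\xi\|^2\ge\langle h_b,\xi\rangle^2+\theta\sum_{i\in I_b}\xi_i^2.$$

By the Cauchy–Schwarz inequality,

$$\xi_*^2\le\|B\xi\|^2\Big(\frac1{\beta^2}+\frac{24W_b}{Q\theta\rho^b}\Big)\le\frac{25}{\beta^2}\|B\xi\|^2.\qquad\square$$

The last lemma connects admissible sequences with arbitrary methods. For a linear isometry $U:Z\to X$, define

$$\Phi_U(x):=\iota_{\mathbb B}(x)+\frac{\|x\|^2}{200}+\varphi(U^*x).$$

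**Lemma 3.4.** *Let $\varepsilon>0$ and let $U$ be uniformly distributed. Run a method with $N$ calls on $T_{\Phi_U}$ and $y=Ue_0$. Let $w_1,\dots,w_N$ be the points given by (2.1), and let $\hat x$ be the output. If $\dim X$ exceeds a bound depending only on $Q,M,\eta,N,\varepsilon$, then, with probability at least $0.99$, the sequence $\xi^k:=U^*w_k$ is admissible and*

$$d(U^*\hat x,V(S_N))\le\varepsilon\|\hat x\|.$$

*Proof.* We may decrease $\varepsilon$ so that $\varepsilon(1+L_F)\gamma_i\le d_j/12$ for all cuts $i=(\omega,v,j)$. Let $(z_k,t_k)$ be the $k$th call, and put $z_{N+1}:=\hat x$. By (2.1),

$$\frac{z_k}{1+t_k}=w_k+c_k(\nu_kw_k+Ug^k),\qquad\nu_k>0,\quad g^k\in\partial\varphi(\xi^k).\tag{3.7}$$

Every subgradient of $\varphi$ is a subgradient of $F$ multiplied by a number in $[0,1]$. Lemma 3.1 therefore gives $g^k\in V(S_k)$, and $|g_i^k|\le2\rho^b\pi_b\gamma_i$ for $i\in I_b$.

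For a subspace $V\subset Z$, let

$$\varphi_V(\xi):=\inf\{\varphi(\xi+\xi')\mid\xi'\in V^\perp\}.$$

This is a finite, nonnegative, convex function, and $\varphi_V\circ U^*$ depends only on $U|_V$. If $g\in\partial\varphi(\xi)\cap V$, then $\varphi_V(\xi)=\varphi(\xi)$ and $g\in\partial\varphi_V(\xi)$.

For each fixed chain $\emptyset=S'_0\subset S_1'\subset\dots\subset S'_N\subset I$, consider an auxiliary run with the same seed, in which the $k$th call is answered using $\varphi_{V(S_k')}$ in place of $\varphi$. In this run the point $z'_k$ depends only on the seed and on $U|_{V(S'_{k-1})}$. The number of chains does not depend on $X$. By (2.2) and a union bound, in large dimension we have, with probability at least $0.99$,

$$d(U^*z_k',V(S'_{k-1}))\le\varepsilon\|z_k'\|\quad\text{for all chains and all }k\le N+1.$$

By induction on $k$ and the stated property of $\varphi_V$, the true run coincides with the auxiliary run for its own chain $(S_k)$. The same inequalities thus hold for the true run, which proves the assertion on $\hat x$.

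By (3.7), $w_k+c_k'Ug^k$ is a multiple of $z_k$ for some $c_k'\in[0,3/Q]$. Its norm is at most $1+L_F$, and so

$$d(\xi^k+c_k'g^k,V(S_{k-1}))\le\varepsilon(1+L_F).$$

If $i\in I_b\setminus S_{k-1}$, the $i$th coordinate vanishes on $V(S_{k-1})$. Hence

$$|\gamma_i\xi_i^k|\le\frac{d_j}{12}+\frac3Q\cdot2\rho^b\pi_b\gamma_i^2=\frac{d_j}3.\qquad\square$$

We can now prove the main result. We use the convention $\log(1/0)=+\infty$.

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Let $Q=\kappa\lambda\ge100$, $\Lambda\ge2$ and $0\le\delta\le\Lambda^{-200}$.*

(i) *In every dimension there is a deterministic, accurate and $(2,\delta)$-stable method with*

$$N\le C\min\{Q,\ \sqrt Q\log(1/\delta)\}$$

*calls.*

(ii) *Conversely, if $\dim X$ exceeds a bound depending only on $Q,\Lambda,\delta$, then every accurate and $(\Lambda,\delta)$-stable method with $N$ calls, randomized or not, satisfies*

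$$N\ge\frac c{\Lambda^2}\min\Big\{Q,\ \sqrt Q\,\frac{\log(1/\delta)}{\log\Lambda}\Big\}.$$

*Proof.* We take $\kappa=1$ and $\lambda=Q$.

(i) Consider (1.1) with $\lambda_n=Q$ and $x_0=0$. The iterates corresponding to $y$ and $y'$ satisfy

$$(Q+1)\|x_{n+1}-x_{n+1}'\|\le Q\|x_n-x_n'\|+\|y-y'\|,$$

so they are $1$-Lipschitz in $y$. The error after $n$ steps is at most $(1+1/Q)^{-n}$, which is below $1/4$ for $n\ge2Q$.

Alternatively, let $\delta>0$. By Theorem 2.3 and strong convexity, $\lceil6\sqrt Q\rceil$ accelerated steps on $f-\langle y,\cdot\rangle$ halve the distance to the solution. Repeating this $\lceil\log_2(2/\delta)\rceil$ times from the origin leaves an error of at most $\delta/2$. Two outputs then differ by at most $\|y-y'\|+\delta$.

(ii) Apply the construction with

$$\eta:=\frac{10^{-7}}\Lambda,\qquad M:=\min\Big\{J,\ \Big\lfloor\frac{\log(1/\delta)}{200\log\Lambda}\Big\rfloor\Big\}\ge1.$$

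Since $\rho\ge\Lambda^{-83}$, we have

$$\delta\le\rho^{2M}\le\eta\zeta\rho^M.\tag{3.8}$$

It suffices to rule out an accurate and $(\Lambda,\delta)$-stable method with

$$N\le\frac{\eta^2M\sqrt Q}{80C_0}.$$

Suppose that one exists, and fix $\varepsilon>0$ with $\varepsilon(1+L_F)<(\eta\zeta\rho^M)^2$.

We first choose a level. Let $(U,U'):Z\times Z\to X$ be a uniformly distributed linear isometry. Run the method on $T_{\Phi_U}$ and $Ue_0$, and let $\mathcal E$ be the event in Lemma 3.4. By Lemma 3.2, there is a nonrandom level $b$ such that

$$\mathbb E[W_b\mathbf 1_{\mathcal E}]\le C_0N(1+J/M)\le\eta^2Q/20.$$

This run does not involve $U'$, so (2.2) applies to $(U,U')$ with $V=Z\times\{0\}$. Together with Markov's inequality, this shows that in large dimension the following hold simultaneously with probability at least $0.93$:

$$\mathcal E\text{ occurs},\qquad W_b\le\eta^2Q,\qquad\max_k\|U'^*w_k\|\le\varepsilon,\qquad\|U'^*\hat x\|\le\varepsilon\|\hat x\|.\tag{3.9}$$

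Next we define one mapping and two nearby right-hand sides. With $A$, $B$ and $\Pi$ corresponding to the level $b$, put

$$U_+:=U,\qquad U_-:=UA+U'B,\qquad U'':=UB-U'A.$$

The block operator $\begin{pmatrix}A&B\\B&-A\end{pmatrix}$ is an orthogonal involution. Hence $(U_-,U'')$ has the same distribution as $(U,U')$, and replacing $(U,U')$ by $(U_-,U'')$ interchanges $U_+$ and $U_-$. Define

$$\Phi(x):=\iota_{\mathbb B}(x)+\frac{\|x\|^2}{200}+\max\Big\{0,\ F(U_+^*x)-\Pi(\langle U_-h_b,x\rangle),\ F(U_-^*x)-\Pi(\langle U_+h_b,x\rangle)\Big\}.$$

For each unit vector $h$, the function $\|x\|^2/200-\Pi(\langle h,x\rangle)$ is convex and nonnegative. Thus $\Phi$ is convex, $\Phi\ge0=\Phi(0)$, and $T_\Phi\in\mathcal T(1,Q)$. The unit vectors $y_\pm:=U_\pm e_0$ satisfy, by (3.8),

$$\|y_+-y_-\|=\sqrt{2\alpha}=2000\,\eta\beta\ge\delta.\tag{3.10}$$

Assume (3.9). Then

$$U_-^*w_k=A\xi^k+BU'^*w_k,\qquad|\langle U_-h_b,w_k\rangle|\le\varepsilon<\eta\beta.$$

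So the second term of the maximum equals $F(U^*x)$ for $x$ near $w_k$. By Lemma 3.3(i), the value of the third term at $w_k$ is at most

$$\varphi(\xi^k)-\eta^2\beta^2+L_F\varepsilon<\varphi(\xi^k).$$

Therefore $\Phi=\Phi_U$ near every $w_k$. By (2.1) and induction, the run on $(T_\Phi,y_+)$ receives the same answers as the run on $(T_{\Phi_U},y_+)$, and its output $\hat x_+$ equals $\hat x$.

We now locate the solution $x^*:=T_\Phi^{-1}(y_+)$. Let $x^\circ:=U(e_0-e_*)/2$. By (3.3),

$$\Phi(x)\ge\tfrac12\langle U(e_0+e_*),x\rangle-\tfrac1{100}\quad\text{for all }x\in X.$$

Taking the Moreau envelope lowers this affine function by $1/(4(Q-1))$, so

$$f_\Phi(x)-\langle y_+,x\rangle\ge\tfrac12\|x-x^\circ\|^2-\tfrac14-0.013.$$

On the other hand, $F(U_\pm^*x^\circ)=F(0)<0$, and hence $\Phi(x^\circ)=1/400$. This gives

$$f_\Phi(x^\circ)-\langle y_+,x^\circ\rangle\le-\tfrac14+\tfrac1{400}.$$

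It follows that $\|x^*-x^\circ\|\le1/5$.

With probability at least $0.93-0.25>2/3$, both (3.9) and $\|\hat x_+-x^*\|\le1/4$ hold. In that case $\|\hat x_+\|\le2$ and $|(U^*\hat x_+)_*|\ge1/20$. Moreover, $U^*\hat x_+$ lies within $2\varepsilon$ of $V(S_N)$. Since $U''^*=BU^*-AU'^*$, Lemma 3.3(ii) and (3.9) yield

$$\|U''^*\hat x_+\|\ge\frac\beta5\Big(\frac1{20}-2\varepsilon\Big)-4\varepsilon\ge\frac\beta{100}-5\varepsilon,\qquad\|U'^*\hat x_+\|\le2\varepsilon.\tag{3.11}$$

The function $\Phi$ is symmetric in $U_+$ and $U_-$. Apply the second inequality of (3.11) with $(U_-,U'')$ in place of $(U,U')$. It shows that the output $\hat x_-$ on $(T_\Phi,y_-)$ satisfies $\|U''^*\hat x_-\|\le2\varepsilon$ with probability at least $2/3$.

By averaging, we can fix $(U,U')$ so that, with respect to the seed alone,

$$\mathbb P\big(\|U''^*\hat x_+\|\ge\beta/100-5\varepsilon\big)+\mathbb P\big(\|U''^*\hat x_-\|\le2\varepsilon\big)\ge4/3.$$

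Under any coupling, both events occur with probability at least $1/3$. As $7\varepsilon\le\beta/200$, we get

$$\mathbb E\,\|\hat x_+-\hat x_-\|\ge\beta/600.$$

By (3.10), stability bounds the infimum of these expectations by $2000\Lambda\eta\beta=\beta/5000$. This is a contradiction. $\square$

We finish with the question raised in [6]. The *empirical risk* of a sample $z_1,\dots,z_n$ is the average of the corresponding losses. A deterministic algorithm has *uniform stability* $\gamma$ if replacing one element of the sample changes the loss of its output, at any test point $z$, by at most $\gamma$.

**Corollary 3.6.** *Let $Q\ge100$, $\Lambda\ge2$ and $n\ge\Lambda^{200}Q$. Consider on $\mathbb B$ the losses $x\mapsto f(x)-\langle z,x\rangle$, where $\nabla f\in\mathcal T(1,Q)$ and $\|z\|\le2Q$. Suppose that a deterministic algorithm with Borel rules accesses $f$ and the sample only through $N$ evaluations of the empirical risk and its gradient. Suppose also that, for every such $f$, it minimizes the empirical risk to within $1/32$ and has uniform stability $\Lambda Q^2/n$. If $\dim X$ is large enough, then*

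$$N\ge\frac c{\Lambda^2}\min\Big\{Q,\ \sqrt Q\,\frac{\log(n/Q)}{\log\Lambda}\Big\}.$$

*Proof.* A sample with mean $y\in\mathbb B$ has empirical risk $f-\langle y,\cdot\rangle$, whose minimizer lies in $\mathbb B$. The algorithm therefore defines a method in the sense of Definition 2.1, and this method is accurate by strong convexity.

Let $\delta:=Q/n$, and take $y,y'\in\mathbb B$ with $\|y-y'\|\le\delta$. The samples $(y,\dots,y)$ and $(y+n(y'-y),y,\dots,y)$ are allowed, differ in one element, and have means $y$ and $y'$. The corresponding outputs $x$ and $x'$ satisfy

$$2Q\|x-x'\|\le\sup_{\|z\|\le2Q}|f(x)-f(x')-\langle z,x-x'\rangle|\le\Lambda Q\delta.$$

Subdividing a segment into pieces of length at most $\delta$, we see that the method is $(\Lambda,\delta)$-stable. Theorem 3.5(ii) applies. $\square$

These losses are $Q$-smooth and $G$-Lipschitz on $\mathbb B$, with $G=3Q$. The guarantees of [6] without logarithms would be an error $O(Q/N^2)$ and uniform stability $O(G^2N^2/(Qn))$, in every dimension. They would meet the hypotheses of the corollary with $N=O(\sqrt Q)$ and $\Lambda=O(1)$, which is impossible when $n=Q^2$ and $Q$ is large. For fixed $\Lambda$, large $Q$ and $Q^2\le n\le e^{\sqrt Q}$, the corollary matches the $O(\sqrt Q\log n)$ evaluations used in [6].

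**Remark 3.7.** For fixed $\Lambda$ and $\delta\le\min\{\Lambda^{-200},e^{-\sqrt Q}\}$, Theorem 3.5 shows that the unaccelerated proximal point method is optimal in high dimension, up to a constant factor, among all accurate $(\Lambda,\delta)$-stable methods. We do not claim that the dependence on $\Lambda$ is sharp, and the dimension required by the proof is very large. The theorem concerns perturbations of $y$; it does not address perturbations of the starting point, which are also considered in [1, 3, 17].
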